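\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\calH}{\mathcal H}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cD}{\overline D}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Large deviations without uniform convergence]{Large deviations for Schr\"odinger bridges without uniform convergence of the costs}
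\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nilsson and Nyquist proved a large deviation principle for static Schr\"odinger bridges whose costs $c_\eta$ converge uniformly as the noise level $\eta$ vanishes, and asked how far this hypothesis can be relaxed. We show that their conclusion holds as soon as the reference measures satisfy a large deviation upper bound and the matching lower bound on their densities holds, locally, on a fixed proportion greater than one half of every row and every column. The threshold one half is sharp, and the references may have a singular part. We also determine exactly which perturbations $c_\eta-c$ preserve the principle for all marginals and all continuous limit costs $c$. Finally, we pass to path space and obtain a full large deviation principle for dynamic Schr\"odinger bridges of reflected diffusions with Lipschitz drift, on a class of domains that contains all bounded convex and all bounded $C^{1,1}$ domains.
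\end{abstract}

\maketitle

\section{Introduction}

Entropic regularization is a standard way of making optimal transport (OT) computable. For probability measures $\mu,\nu$, a cost $c$ and $\eta>0$, the \emph{entropic optimal transport} (EOT) problem reads
\begin{equation}\label{eq:EOT}
 \inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eta\,\calH(\pi\,\|\,\mu\times\nu),
\end{equation}
with $\Pi(\mu,\nu)$ the set of couplings and $\calH$ the relative entropy. It is a special case of the \emph{Schr\"odinger bridge} (SB) problem, in which $\calH(\cdot\,\|\,R_\eta)$ is minimized under the same marginal constraints. The reference $R_\eta$ is typically the law of a process with noise level $\eta$, either on path space (the dynamic problem) or at the two endpoints (the static problem). A general process does not correspond to a fixed cost. It gives a family of costs $c_\eta$, or no cost at all if its transition kernel has a singular part.

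Convergence of SBs to optimal transport as $\eta\downarrow0$ goes back to Mikami \cite{Mik} and L\'eonard \cite{Leo12}. Bernton, Ghosal and Nutz \cite{BGN} quantified it, for a fixed continuous cost, by a \emph{large deviation principle} (LDP). They asked for extensions to general references and to path space. Nutz and Wiesel \cite{NW} proved convergence of the dual potentials, also for suitably dominated costs converging uniformly on compact sets, and related convergence of potentials to the LDP on compact spaces. Nilsson and Nyquist \cite{NN1} established the LDP when $c_\eta\to c$ uniformly, and checked this condition for reflected Brownian motion in a bounded convex domain. They left open how much the mode of convergence can be weakened.

On path space, Kato \cite{Kato} treated Brownian and certain Langevin references. Nilsson and Nyquist \cite{NN2} treated a class of diffusions, assuming locally uniform convergence of the costs and of the drifts of the bridge processes. Reflected dynamics, which are used in constrained control and generative modeling \cite{CH,Deng}, are left for future work in both \cite{NN1} and \cite{NN2}.

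In this paper we answer the question about the mode of convergence in two ways. For given marginals, Theorem~\ref{thm:main} obtains the conclusion of \cite[Theorem~4.2]{NN1} from two one-sided conditions. The first is the ordinary large deviation upper bound for the references. The second asks for $c_\eta\le c+o(1)$, but allows this to fail on a local proportion $\alpha$ of the $x$'s for each $y$, and on a local proportion $\beta$ of the $y$'s for each $x$. The LDP holds if $\alpha+\beta<1$, and it can fail if $\alpha+\beta=1$ (Theorem~\ref{thm:sharp}). In particular, the costs need not converge pointwise or in measure. If one wants instead a condition on $c_\eta-c$ alone, valid for all marginals and all continuous $c$, then Theorem~\ref{thm:iff} gives one that is necessary and sufficient.

Our proof controls the potentials, and for this reason it extends to path space. Theorem~\ref{thm:reflected} applies it to reflected diffusions with drift, in domains that need not be convex. This settles the dynamic problem for reflected Brownian motion raised in \cite{NN1}.

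Section~\ref{sec:prel} fixes notation and recalls the theorem of \cite{NN1}. Section~\ref{sec:families} introduces our conditions and illustrates them. Section~\ref{sec:ldp} contains the general results, and Section~\ref{sec:reflected} treats reflected diffusions.

\section{Preliminaries}\label{sec:prel}

\subsection{Static bridges and their potentials}

Let $\X,\Y$ be Polish spaces with probability measures $\mu,\nu$, put $m=\mu\times\nu$, and let $c:\X\times\Y\to\bR$ be continuous. We write $(a\oplus b)(x,y)=a(x)+b(y)$, and $\lambda$ denotes Lebesgue measure. Limits $\eta\downarrow0$ may be taken along a sequence throughout.

We consider $\sigma$-finite measures $K_\eta$ on $\X\times\Y$ and couplings of the \emph{product form}
\begin{equation}\label{eq:product}
 \pi_\eta=e^{(\vp_\eta\oplus\psi_\eta)/\eta}K_\eta\in\Pi(\mu,\nu).
\end{equation}
The \emph{potentials} $\vp_\eta,\psi_\eta$ are Borel functions with values in $[-\infty,\infty)$. They are necessarily finite $\mu$-a.e.\ and $\nu$-a.e., respectively. Multiplying $K_\eta$ by a positive function of $x$ or of $y$ changes only the potentials.

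Suppose that $c_\eta$ is a real Borel cost, bounded below by $a\oplus b$ with $a,b$ integrable, and that \eqref{eq:EOT} with cost $c_\eta$ has a finite value. Then the minimizer has the form \eqref{eq:product} with $K_\eta=e^{-c_\eta/\eta}m$; see \cite[Appendix~A]{BGN} and \cite{Nutz}. This covers the setting of \cite{NN1}. For references with a singular part we use the following consequence of Csisz\'ar's theory.

\begin{lemma}\label{lem:product}
Let $R$ be a probability measure with $R\ge\kappa m$ for some $\kappa>0$. Then $\calH(\cdot\,\|\,R)$ has a unique minimizer $\pi$ in $\Pi(\mu,\nu)$, and $\pi$ has product form with respect to $R$.
\end{lemma}

\begin{proof}
By Lebesgue decomposition, there are sets $\X',\Y'$ of full $\mu$- and $\nu$-measure such that the marginals of $R'=R|_{\X'\times\Y'}$ have densities $u,v$ with respect to $\mu,\nu$. The measure $R'/[2(1+u(x))(1+v(y))]$ has marginals at most $\mu/2$ and $\nu/2$. Adding the normalized product of the missing marginals gives a coupling $\gamma\sim R'$ with $\gamma\le(1+2/\kappa)R'$.

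By \cite[Theorems~2.1 and~3.1]{Csi}, the minimizer exists and is unique, every coupling of finite entropy is absolutely continuous with respect to it, and $\log(d\pi/dR)$ is an $L^1(\pi)$-limit of functions $a_k\oplus b_k$. Hence $\pi\sim R'\ge\kappa m$, and a subsequence of $a_k\oplus b_k$ converges $R'$-a.e.\ and $m$-a.e. By Fubini's theorem we can shift $a_k$ and $b_k$ by opposite constants so that they converge separately, $\mu$-a.e.\ and $\nu$-a.e. Their limits, set to $-\infty$ outside $\X'$ and $\Y'$, give the product form.
\end{proof}

\subsection{Dynamic bridges}\label{sec:dyn}

Let $\Omega$ be a Polish space with a continuous map $\omega\mapsto(\omega_0,\omega_1)\in\X\times\Y$, and let $Q_\eta$ be a measure on $\Omega$ whose image under this map is $K_\eta$. By the chain rule for relative entropy \cite{Leo14}, the dynamic bridge has the static bridge as its endpoint law and has the same conditional laws as the reference. It is therefore given by
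\begin{equation}\label{eq:dynamic}
 P_\eta(d\omega)=e^{(\vp_\eta(\omega_0)+\psi_\eta(\omega_1))/\eta}\,Q_\eta(d\omega).
\end{equation}

\subsection{Known large deviation results}\label{sec:known}

For $\pi\in\Pi(\mu,\nu)$, let $\Gamma=\spt\pi$, and let $\X_0,\Y_0$ be the projections of $\Gamma$. They have full measure. Following \cite{BGN}, set
\begin{equation}\label{eq:I}
 I(x,y)=\sup_{k\ge1}\ \sup_{(x_i,y_i)_{i=2}^k\subseteq\Gamma}\ \sum_{i=1}^k\big(c(x_i,y_i)-c(x_i,y_{i+1})\big),
\end{equation}
where $(x_1,y_1)=(x,y)$ and $y_{k+1}=y_1$. The term $k=1$ gives $I\ge0$. The set $\Gamma$ is \emph{$c$-cyclically monotone} if $I=0$ on $\Gamma$. In that case \eqref{eq:I} agrees with the definition by permutations in \cite{BGN,NN1}, as one sees by splitting a permutation into cycles.

A \emph{Kantorovich pair} consists of functions $\vp:\X_0\to\bR$ and $\psi:\Y_0\to\bR$ with $\vp\oplus\psi\le c$ on $\X_0\times\Y_0$ and equality on $\Gamma$. These are exactly the restrictions of the pairs $(-\chi,\chi^c)$, where $\chi$ is a Kantorovich potential in the sense of \cite{BGN}; take $\chi=\sup_{y\in\Y_0}(\psi(y)-c(\cdot,y))$. The uniqueness hypothesis of \cite{BGN,NN1} is thus the following.

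\begin{assumption}\label{ass:unique}
Any two Kantorovich pairs differ by $(a,-a)$ for a constant $a$.
\end{assumption}

\begin{theorem}[Theorem~4.2 in \cite{NN1}]\label{thm:NN}
Let $c_\eta\to c$ uniformly, where $c\ge a\oplus b$ with $a,b$ integrable. Suppose that the EOT problems for $c_\eta$ have finite values, that their minimizers $\pi_\eta$ converge weakly to $\pi$, and that Assumption~\ref{ass:unique} holds. Then, with rate function $I$, the large deviation upper bound holds on compact sets, and the lower bound holds on open subsets of $\X_0\times\Y_0$.
\end{theorem}

If both marginals have compact support, then $\X_0=\spt\mu$ and $\Y_0=\spt\nu$. Kantorovich pairs are then continuous, because $\vp=\min_y(c(\cdot,y)-\psi(y))$ and symmetrically. Given such a pair, a coupling is optimal exactly when it is concentrated on $\{c=\vp\oplus\psi\}$. All optimal plans therefore have the same pairs, and in the compact case we regard Assumption~\ref{ass:unique} as a property of $(\mu,\nu,c)$.

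\section{Small-noise families of reference measures}\label{sec:families}

We replace uniform convergence by the following conditions, in which $\alpha,\beta\in[0,1)$. One may always replace $\X,\Y$ by $\spt\mu,\spt\nu$ before checking them.

\begin{assumption}\label{ass:main}\leavevmode
\begin{itemize}
\item[(U)] For every $z\in\X\times\Y$ and $r<c(z)$, there is a neighborhood $G$ of $z$ with $K_\eta(G)\le e^{-r/\eta}$ for all small $\eta$.
\item[(L)] There are Borel functions $c_\eta:\X\times\Y\to(-\infty,\infty]$ with $K_\eta\ge e^{-c_\eta/\eta}m$ such that
\begin{align*}
 \limsup_n\mu\{x'\in U:\ c_{\eta_n}(x',y_n)>c(x',y)+\ve\}&\le\alpha\,\mu(U),\\
 \limsup_n\nu\{y'\in V:\ c_{\eta_n}(x_n,y')>c(x,y')+\ve\}&\le\beta\,\nu(V)
\end{align*}
for all open $U\subseteq\X$ and $V\subseteq\Y$, all $\ve>0$, and all sequences $\eta_n\to0$, $x_n\to x$, $y_n\to y$.
\end{itemize}
\end{assumption}

Condition (U) is the local form of the large deviation upper bound. It involves no densities. Condition (L) gives the matching lower bound on most of each row and column.

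\subsection{Cost sequences}\label{sec:costs}

Let $K_\eta=e^{-c_\eta/\eta}m$ with $c_\eta=c+d_\eta$. Suppose that, whenever $\eta_n\to0$, $x_n\to x$ and $y_n\to y$,
\begin{equation}\label{eq:mode}
 \liminf_n d_{\eta_n}(x_n,y_n)\ge0,\qquad \lim_n d_{\eta_n}(x_n,y)=\lim_n d_{\eta_n}(x,y_n)=0.
\end{equation}
If $r<c(z)$, the first condition gives a neighborhood of $z$ on which $c_\eta\ge r$ for small $\eta$, so (U) holds. The second condition and dominated convergence give (L) with $\alpha=\beta=0$. This includes uniform convergence on compact sets, on any Polish space. Positive $\alpha$ and $\beta$ allow in addition an arbitrary increase of the cost on sets of non-vanishing measure, provided that these sets are finely spread out.

\subsection{An example with jumps}\label{sec:jumps}

Let $Z_1,Z_2,\dots$ be i.i.d.\ in $\bR^d$. Assume that their Cram\'er transform $\Lambda^*$ is finite everywhere, hence continuous, and that their law dominates $a\lambda$ on a ball $B(z_0,4b)$ for some $a,b>0$. For $\eta=1/n$, let $R_\eta$ be the law of $(X_0,X_0+n^{-1}\sum_{i\le n}Z_i)$, where $X_0\sim\mu$ is independent of the $Z_i$. Let $\mu,\nu$ have compact support, and let $\nu$ have a bounded density. We claim that Assumption~\ref{ass:main} holds on the supports, with $K_\eta=R_\eta$, $c(x,y)=\Lambda^*(y-x)$ and $\alpha=\beta=0$.

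Condition (U) is the upper bound in Cram\'er's theorem \cite[Corollary~6.1.6]{DZ}. For (L), let $|w-z_0|<2b$. Keeping the $j$th partial sum in $B(jw,b)$ for $j<k$ shows that the sum of $k$ steps has density at least $a^k\lambda(B(0,b))^{k-1}\ge e^{-Ck}$ at $kw$. Fix $z\in\bR^d$ and $\delta\in(0,1)$, and use this bound for the last $k=\lceil\delta n\rceil$ steps. Apply Cram\'er's lower bound to the event $n^{-1}\sum_{i\le n-k}Z_i\in B(z-\delta z_0,\delta b)$. On $B(z,\delta b/2)$, the law of $n^{-1}\sum_{i\le n}Z_i$ then dominates
\[
 \exp\Big\{-n\Big[(1-\delta)\Lambda^*\Big(\frac{z-\delta z_0}{1-\delta}\Big)+C\delta+o(1)\Big]\Big\}\lambda .
\]
Taking $\delta$ small and using compactness, we get $R_\eta\ge e^{-(c+\ve_\eta)/\eta}m$ with constants $\ve_\eta\to0$. This proves (L), and Lemma~\ref{lem:product} gives \eqref{eq:product} for small $\eta$.

The example includes scaled compound Poisson processes with Gaussian jumps. There $R_\eta$ charges the diagonal, so it has no density with respect to $m$ and Theorem~\ref{thm:NN} does not apply.

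\section{LDP without uniform convergence}\label{sec:ldp}

We now state the main result. By Section~\ref{sec:costs}, it contains Theorem~\ref{thm:NN}.

\begin{theorem}\label{thm:main}
Let $\pi_\eta$ be as in \eqref{eq:product}, let Assumption~\ref{ass:main} hold with $\alpha+\beta<1$, and suppose that $\pi_\eta\to\pi$ weakly. Then $\Gamma=\spt\pi$ is $c$-cyclically monotone and has a Kantorovich pair $(\vp,\psi)$. Moreover:
\begin{enumerate}
\item[(a)] For every compact $F\subseteq\X\times\Y$,
\[
 \limsup_{\eta\downarrow0}\eta\log\pi_\eta(F)\le-\inf_F I.
\]
\item[(b)] Under Assumption~\ref{ass:unique}, we have $I=c-\vp\oplus\psi$ on $\X_0\times\Y_0$, and for every open $G\subseteq\X\times\Y$,
\[
 \liminf_{\eta\downarrow0}\eta\log\pi_\eta(G)\ge-\inf_{G\cap(\X_0\times\Y_0)}I.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:compact}
Let $\mu,\nu$ have compact support, and let Assumptions~\ref{ass:unique} and~\ref{ass:main} hold with $\alpha+\beta<1$. Then $\{\pi_\eta\}$ satisfies a full LDP, whether or not it converges weakly. The rate function is $c-\vp\oplus\psi$ on $\spt\mu\times\spt\nu$ and $+\infty$ elsewhere.
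\end{corollary}

\begin{remark}
The proofs in \cite{BGN,NN1} integrate an identity for the density along cycles, and need the costs to be controlled at every point of a product of balls. That control is not available here. We argue through the potentials, as Nutz and Wiesel \cite{NW} do, but our potentials inherit no modulus of continuity from the costs. We take two limits of them instead: an upper half-relaxed limit, as in the method of Barles and Perthame \cite{BP}, and a limit in law, that is, a Young measure. The inequality $\alpha+\beta<1$ forces the two to coincide. Its role resembles that of a minimum degree condition in bipartite matching.
\end{remark}

Condition (L) enters only through the next lemma and its mirror image, in which the two coordinates are exchanged.

\begin{lemma}\label{lem:rect}
Assume \textup{(L)}. Let $U\subseteq\X$ be open, $y\in\Y$, $r>\sup_Uc(\cdot,y)$ and $a>\alpha\mu(U)$. Then $y$ has an open neighborhood $V$ such that, for all small $\eta$,
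\[
 K_\eta(A\times B)\ge e^{-r/\eta}\nu(B)
\]
for all Borel sets $A\subseteq U$ and $B\subseteq V$ with $\mu(A)\ge a$.
\end{lemma}

\begin{proof}
Choose $a'\in(\alpha\mu(U),a)$ and $\ve>0$ with $\sup_Uc(\cdot,y)+2\ve\le r$. There is a $k$ such that
\[
 \mu\{x\in U:c_\eta(x,y')>r-\ve\}\le a'\quad\text{for all }\eta<1/k,\ y'\in V:=B(y,1/k).
\]
Otherwise we would obtain sequences violating (L). By Fubini's theorem, $K_\eta(A\times B)\ge(a-a')e^{-(r-\ve)/\eta}\nu(B)$, and $(a-a')e^{\ve/\eta}\ge1$ for small $\eta$.
\end{proof}

Along a sequence $\eta_n\to0$ we use the index $n$ in place of $\eta_n$. Define
\begin{equation}\label{eq:relaxed}
 \vp(x)=\inf_{U\ni x}\limsup_n\,\esssup_U\vp_n,\qquad
 \psi(y)=\inf_{V\ni y}\limsup_n\,\esssup_V\psi_n .
\end{equation}
The infima run over open sets, and the essential suprema refer to $\mu$ and $\nu$. Both functions are upper semicontinuous, with values in $[-\infty,\infty]$.

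\begin{proposition}\label{prop:pot}
Let Assumption~\ref{ass:main} hold with $\alpha+\beta<1$, and let $\pi_n\to\pi$ weakly. After passing to a subsequence and shifting $\vp_n,\psi_n$ by opposite constants, the functions \eqref{eq:relaxed} never equal $+\infty$ and satisfy the following.
\begin{enumerate}
\item[(i)] $\vp\oplus\psi=c$ on $\Gamma$, and $\vp(x)+\psi(y)\le c(x,y)$ whenever $x\in\X_0$ or $y\in\Y_0$.
\item[(ii)] $\vp_n\to\vp$ in $\mu$-measure and $\psi_n\to\psi$ in $\nu$-measure.
\item[(iii)] If $x\in\X_0$, $s<\vp(x)$ and $U\ni x$ is open, then $\mu(U\cap\{\vp>s\})>0$. The same holds for $\psi$ on $\Y_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $q\in(\beta,1-\alpha)$, and choose the constants so that $\mu(\vp_n<0)\le q\le\mu(\vp_n\le0)$. Under $\pi_n$, the laws of $(x,y,\vp_n(x),\psi_n(y))$ are tight on $\X\times\Y\times[-\infty,\infty]^2$. Pass to a subsequence along which they converge to the law of a random vector $(\xi,\zeta,\Phi,\Psi)$. Then $(\xi,\zeta)\sim\pi$, and the portmanteau theorem gives
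\begin{equation}\label{eq:quantile}
 \bP(\Phi<0)\le q\le\bP(\Phi\le0).
\end{equation}
Define $\vp,\psi$ by \eqref{eq:relaxed} along this subsequence, and put
\[
 \vp_*(x)=\inf_{y\in\Y}\big(c(x,y)-\psi(y)\big),\qquad \psi_*(y)=\inf_{x\in\X}\big(c(x,y)-\vp(x)\big).
\]
These functions are also upper semicontinuous.

\emph{Step 1: first bounds.}
If $U$ is open and $\vp_n\le s$ a.e.\ on $U$ for all large $n$, then $\bP(\xi\in U,\Phi>s)=0$. Taking $s$ rational and $U$ in a countable base, and doing the same for $\psi$, we get
\begin{equation}\label{eq:below}
 \Phi\le\vp(\xi),\qquad\Psi\le\psi(\zeta)\qquad\text{a.s.}
\end{equation}
Let $s+t<r<c(z)$, and let $G\ni z$ be an open set as in (U). Then
\[
 \pi_n(G\cap\{\vp_n<s,\ \psi_n<t\})\le e^{(s+t-r)/\eta_n}\to0.
\]
Countably many such sets $G$ cover $\{c>s+t\}$. Hence
\begin{equation}\label{eq:above}
 \bP\big(\Phi<s,\ \Psi<t,\ c(\xi,\zeta)>s+t\big)=0\qquad\text{for all }s,t\in\bR.
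\end{equation}

\emph{Step 2: conditional bounds.} We claim that
\begin{equation}\label{eq:cond}
 \bP(\Phi>\vp_*(\xi)\mid\xi)\le\alpha,\qquad \bP(\Psi>\psi_*(\zeta)\mid\zeta)\le\beta\qquad\text{a.s.}
\end{equation}
Let $s\in\bR$ and $\vp_*(x)<s$. There are $y\in\Y$ and real numbers $t<\psi(y)$ and $r$ with $c(x,y)<r<s+t$. Choose an open $O\ni x$ with $\sup_Oc(\cdot,y)<r$. Suppose that an open $U\subseteq O$ satisfies
\[
 \bP(\xi\in U,\ \Phi>s)>a>\alpha\mu(U)
\]
for some $a$. Then $A_n=U\cap\{\vp_n>s\}$ has measure at least $a$ for large $n$. Take $V$ from Lemma~\ref{lem:rect}. Since $t<\psi(y)$, the set $B_n=V\cap\{\psi_n>t\}$ has positive measure for infinitely many $n$. For large such $n$,
\[
 \nu(B_n)\ge\pi_n(A_n\times B_n)\ge e^{(s+t-r)/\eta_n}\nu(B_n)>\nu(B_n),
\]
which is impossible. Thus $\bP(\xi\in U,\Phi>s)\le\alpha\mu(U)$ for all open $U\subseteq O$, and by outer regularity for all Borel $U\subseteq O$. Countably many sets $O$ cover $\{\vp_*<s\}$, so $\bP(\Phi>s\mid\xi)\le\alpha$ a.s.\ on $\{\vp_*(\xi)<s\}$. Using a regular conditional law, let $s$ decrease to $\vp_*(\xi)$ through the rationals. This gives the first inequality in \eqref{eq:cond}, which is trivial where $\vp_*(\xi)=\infty$. The second is symmetric.

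\emph{Step 3: finiteness.}
If $\psi(y)=\infty$ for some $y$, then $\vp_*\equiv-\infty$. By \eqref{eq:cond}, $\bP(\Phi=-\infty)\ge1-\alpha>q$, contrary to \eqref{eq:quantile}. If $\vp(x)=\infty$ for some $x$, then likewise $\bP(\Psi=-\infty)\ge1-\beta$. This gives $\bP(\Phi\le0,\Psi=-\infty)\ge q-\beta>0$, contrary to \eqref{eq:above}. So $\vp,\psi<\infty$ everywhere. Now \eqref{eq:below} and \eqref{eq:above} show that, almost surely, $\Phi,\Psi$ are finite and $\Phi+\Psi\ge c(\xi,\zeta)$. Consequently
\begin{equation}\label{eq:chain}
 \vp_*(\xi)\le c(\xi,\zeta)-\psi(\zeta)\le c(\xi,\zeta)-\Psi\le\Phi\le\vp(\xi)\qquad\text{a.s.},
\end{equation}
and similarly $\psi_*(\zeta)\le\Psi\le\psi(\zeta)$.

\emph{Step 4: the limits coincide.}
Put $p=\bP(\vp_*(\xi)<\vp(\xi))$ and $p'=\bP(\psi_*(\zeta)<\psi(\zeta))$. By \eqref{eq:cond} and \eqref{eq:chain}, the event $E=\{\Phi=\vp_*(\xi)<\vp(\xi)\}$ has probability at least $(1-\alpha)p$. On $E$ the first three inequalities in \eqref{eq:chain} are equalities, so
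\[
 \Psi=c(\xi,\zeta)-\Phi>c(\xi,\zeta)-\vp(\xi)\ge\psi_*(\zeta).
\]
The event $\{\Psi>\psi_*(\zeta)\}$ is a.s.\ contained in $\{\psi_*(\zeta)<\psi(\zeta)\}$, so by \eqref{eq:cond} its probability is at most $\beta p'$. Together with the symmetric argument, this yields
\[
 (1-\alpha)p\le\beta p',\qquad(1-\beta)p'\le\alpha p.
\]
Since $(1-\alpha)(1-\beta)-\alpha\beta=1-\alpha-\beta>0$, we conclude that $p=p'=0$. Hence
\begin{equation}\label{eq:equal}
 \Phi=\vp(\xi)=\vp_*(\xi),\qquad\Psi=\psi(\zeta)=\psi_*(\zeta)\qquad\text{a.s.}
\end{equation}

\emph{Step 5: conclusion.}
The four functions $\vp,\psi,\vp_*,\psi_*$ are upper semicontinuous and never $+\infty$. The sets $\{\vp\oplus\psi\ge c\}$ and $\{\vp_*\oplus\psi_*\ge c\}$ are therefore closed. They have full $\pi$-measure, so they contain $\Gamma$. On the other hand, $\vp_*\oplus\psi\le c$ and $\vp\oplus\psi_*\le c$ everywhere. Adding up, we see that all four inequalities are equalities on $\Gamma$. Thus $\vp=\vp_*$ on $\X_0$ and $\psi=\psi_*$ on $\Y_0$, and (i) follows.

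For bounded continuous $g$, \eqref{eq:equal} gives $\int|\arctan\vp_n-g|\,d\mu\to\int|\arctan\vp-g|\,d\mu$. Approximating $\arctan\vp$ by $g$ in $L^1(\mu)$ proves (ii).

For (iii), choose $y$ with $(x,y)\in\Gamma$. The set $\{(x',y'):x'\in U,\ c(x',y')-\psi(y')>s\}$ is open and contains $(x,y)$, so it has positive $\pi$-measure. On its intersection with $\Gamma$ we have $\vp(x')>s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the bounds along a subsequence of an arbitrary sequence $\eta_n\to0$. Take the subsequence of Proposition~\ref{prop:pot}, and set $J=c-\vp\oplus\psi$. By (i), $(\vp,\psi)$ restricts to a Kantorovich pair. In a cycle \eqref{eq:I} of length $k\ge2$, every pair $(x_i,y_{i+1})$ has a coordinate in $\X_0$ or in $\Y_0$. Applying (i) term by term gives
\begin{equation}\label{eq:IJ}
 I\le\max(J,0)\quad\text{on }\X\times\Y.
\end{equation}
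In particular, $\Gamma$ is $c$-cyclically monotone.

Let $(x,y)$ be arbitrary, and let $s>\vp(x)$, $t>\psi(y)$, $r<c(x,y)$. By \eqref{eq:relaxed} and (U), there is a neighborhood $U\times V$ of $(x,y)$ such that, for large $n$, we have $\vp_n\le s$ a.e.\ on $U$, $\psi_n\le t$ a.e.\ on $V$, and $K_n(U\times V)\le e^{-r/\eta_n}$. As $\pi_n$ has marginals $\mu,\nu$, it does not charge the exceptional sets. So
\[
 \pi_n(U\times V)\le\min\big(1,\,e^{(s+t-r)/\eta_n}\big).
\]
A finite covering of $F$ and \eqref{eq:IJ} now prove (a).

Next let $(x,y)\in G\cap(\X_0\times\Y_0)$, and let $s<\vp(x)$, $t<\psi(y)$, $r>c(x,y)$. Choose an open rectangle $U_0\times V_0\subseteq G$ around $(x,y)$ with $\sup_{U_0}c(\cdot,y)<r$. By (iii), $A=U_0\cap\{\vp>s\}$ has positive measure. By outer regularity, there are an open set $U$ and a number $a$ with $A\subseteq U\subseteq U_0$ and $\alpha\mu(U)<a<\mu(A)$. Take $V\subseteq V_0$ from Lemma~\ref{lem:rect}, and put
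\begin{equation}\label{eq:AnBn}
 A_n=U\cap\{\vp_n>s\},\qquad B_n=V\cap\{\psi_n>t\}.
\end{equation}
By (ii) and (iii), $\mu(A_n)\ge a$ for large $n$ and $\liminf_n\nu(B_n)>0$. Since $\pi_n(G)\ge e^{(s+t-r)/\eta_n}\nu(B_n)$ for large $n$, we obtain
\[
 \liminf_n\eta_n\log\pi_n(G)\ge-J(x,y).
\]

It remains to show that $I=J$ on $\X_0\times\Y_0$ under Assumption~\ref{ass:unique}. This is \cite[Proposition~4.5]{BGN}; we recall the argument, which is Rockafellar's construction. Fix $x\in\X_0$ and set $\tilde\psi=c(x,\cdot)-I(x,\cdot)$, which is finite on $\Y_0$ by \eqref{eq:IJ}. Appending $(x',y')\in\Gamma$ to a cycle shows that
\[
 \tilde\psi(y)\le\tilde\psi(y')-c(x',y')+c(x',y).
\]
Hence $\tilde\vp=\inf_{y\in\Y_0}(c(\cdot,y)-\tilde\psi(y))$ and $\tilde\psi$ form a Kantorovich pair, and $\tilde\psi-\psi$ is constant on $\Y_0$. Evaluating at a point $y$ with $(x,y)\in\Gamma$ identifies the constant as $\vp(x)$.
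\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Every sequence $\eta_n\to0$ has a subsequence along which $\pi_n$ converges weakly. Apply Theorem~\ref{thm:main} along it. By the end of Section~\ref{sec:known}, the limit is optimal, $\X_0\times\Y_0$ is the compact set $\spt\mu\times\spt\nu$, and $c-\vp\oplus\psi$ does not depend on the subsequence. This set carries all the $\pi_\eta$, so the full LDP follows.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:sharp}
Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta=1$. Let $\mu=\nu=\lambda|_{[0,1]}$ and $c(x,y)=\frac12|x-y|^2$. There are bounded Borel costs $c_\eta$ for which Assumptions~\ref{ass:unique} and~\ref{ass:main} hold, but whose EOT plans violate the upper bound in Corollary~\ref{cor:compact}.
\end{theorem}

\begin{proof}
The optimal plan is carried by the diagonal. A Kantorovich pair satisfies $\psi=-\vp$ and $\vp(x)-\vp(y)\le\frac12|x-y|^2$, so it is constant. Thus Assumption~\ref{ass:unique} holds, and $c-\vp\oplus\psi=c\ge1/18$ on $F=[0,\frac13]\times[\frac23,1]$.

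Let $\eta$ be small, let $k=\lceil1/\eta\rceil$, and define
\[
 A=\{x:kx-\lfloor kx\rfloor<\alpha+\eta\},\quad B=\{y:ky-\lfloor ky\rfloor<\beta\},\quad H=(A\times B)\setminus F.
\]
Choose $A'\subseteq A\cap[0,\frac13]$ and $B'\subseteq B\cap[\frac23,1]$, both of measure $\eta$. Each of the rectangles $A'\times B'$, $(A\setminus A')\times B^c$ and $A^c\times(B\setminus B')$ has two sides of equal measure. Spreading that mass uniformly over each rectangle gives a coupling $\gamma$ with bounded density and $\gamma(H)=0$. Put
\[
 C_\eta=\int c\,d\gamma+\eta\,\calH(\gamma\,\|\,m)\in(0,\infty),\qquad c_\eta=c+\frac{2C_\eta}{\eta}\mathbf 1_H.
\]
Condition (U) holds because $c_\eta\ge c$. Condition (L) holds because $\mu(A\cap U)\to\alpha\mu(U)$ and $\nu(B\cap V)\to\beta\nu(V)$ for all open $U,V$.

Comparing the minimizer $\pi_\eta$ with $\gamma$ gives $\pi_\eta(H)\le\eta/2$. But $\pi_\eta(A\times B)\ge\mu(A)+\nu(B)-1=\eta$. Hence $\pi_\eta(F)\ge\eta/2$, and $\eta\log\pi_\eta(F)\to0$.
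\end{proof}

In this example $c_\eta=c$ on a fixed positive proportion of every interval in every row and column. The normalized transition kernels therefore satisfy the LDP with rate $c$, uniformly in the starting point and in both directions. So an LDP for the reference dynamics does not by itself imply the corresponding LDP for the bridges.

\subsection{The weakest mode of convergence}

Uniform convergence is a condition on the differences $c_\eta-c$ alone. Among all conditions of this kind, \eqref{eq:mode} is the weakest possible, up to terms that do not affect the plans.

\begin{theorem}\label{thm:iff}
For $\eta>0$, let $\Delta_\eta:\X\times\Y\to\bR$ be Borel and bounded on compact sets. The following are equivalent.
\begin{enumerate}
\item For all $\mu,\nu$ and all continuous $c$, the conclusions of Theorem~\ref{thm:main} hold for every weakly convergent sequence of plans \eqref{eq:product} with $K_\eta=e^{-(c+\Delta_\eta)/\eta}m$.
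\item For all compactly supported $\mu,\nu$ and all bounded continuous $c$ satisfying Assumption~\ref{ass:unique}, the EOT plans for $c+\Delta_\eta$ satisfy the upper bound in Corollary~\ref{cor:compact}.
\item There are real Borel functions $a_\eta,b_\eta$ such that $d_\eta=\Delta_\eta-a_\eta\oplus b_\eta$ satisfies \eqref{eq:mode}.
\end{enumerate}
\end{theorem}

\begin{proof}
If (3) holds, absorb $a_\eta,b_\eta$ into the potentials. Then Section~\ref{sec:costs} and Theorem~\ref{thm:main} give (1). The proof of Corollary~\ref{cor:compact} shows that (1) implies (2).

Assume (2). We may suppose that both spaces have at least two points, since otherwise (3) is trivial. Put
\[
 T_\eta(x,y;x',y')=\Delta_\eta(x,y)+\Delta_\eta(x',y')-\Delta_\eta(x,y')-\Delta_\eta(x',y).
\]
We claim that, whenever $\eta_n\to0$, $x_n\to x\ne x'$ and $y_n\to y\ne y'$,
\begin{equation}\label{eq:cross}
 \liminf_nT_{\eta_n}(x_n,y_n;x',y')\ge0.
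\end{equation}
Pass to a subsequence that realizes the lower limit and satisfies $x_n\ne x'$, $y_n\ne y'$ and $n\eta_n\to0$. Consider the compact sets $A=\{x,x_1,x_2,\dots\}$ and $B=\{y,y_1,y_2,\dots\}$, and the marginals
\[
 \mu=\tfrac34\delta_{x'}+\sum_{n\ge1}2^{-n-2}\delta_{x_n},\qquad
 \nu=\tfrac34\delta_{y'}+\sum_{n\ge1}2^{-n-2}\delta_{y_n}.
\]
Let $c(u,v)=g(u)h(v)$, where $g,h$ are continuous with values in $[0,1]$, $g=1$ on $A$, $h=1$ on $B$, and $g(x')=h(y')=0$. The coupling $\mu|_A\times\delta_{y'}+\delta_{x'}\times\nu|_B+\frac12\delta_{(x',y')}$ has cost zero, so it is optimal. Its support contains $\spt\mu\times\{y'\}$ and $\{x'\}\times\spt\nu$. Hence every Kantorovich pair is constant, with $\vp\oplus\psi=0$. By (2),
\[
 \pi_n(A\times B)\le e^{-(1-o(1))/\eta_n}.
\]
Let $\rho_n=d\pi_n/dm$. Then $\rho_n(x_n,y_n)\le4^{n+2}\pi_n(A\times B)$ and $\rho_n(x',y')\le2$. For large $n$ we also have
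\[
 \pi_n\{(x_n,y')\}\ge\mu\{x_n\}-\pi_n(A\times B)\ge\tfrac12\mu\{x_n\},
\]
so $\rho_n(x_n,y')\ge\frac12$, and likewise $\rho_n(x',y_n)\ge\frac12$. The potentials cancel in the cross ratio, which gives
\[
 e^{-(1+T_{\eta_n}(x_n,y_n;x',y'))/\eta_n}
 =\frac{\rho_n(x_n,y_n)\rho_n(x',y')}{\rho_n(x_n,y')\rho_n(x',y_n)}
 \le8\cdot4^{n+2}e^{-(1-o(1))/\eta_n}.
\]
As $n\eta_n\to0$, this proves \eqref{eq:cross}.

The function $T_\eta$ changes sign when $x$ and $x'$ are exchanged. Applying \eqref{eq:cross} twice with a constant first sequence, we get $T_{\eta_n}(x,y_n;x',y')\to0$ for all $x,x'$ and all $y_n\to y\ne y'$. The case $y'=y$ follows by choosing $y''\ne y$ and writing
\[
 T_\eta(x,y_n;x',y)=T_\eta(x,y_n;x',y'')-T_\eta(x,y;x',y'').
\]
The same holds with the coordinates exchanged. Fix $(x_0,y_0)$ and set $d_\eta=T_\eta(\cdot,\cdot\,;x_0,y_0)$. This has the form required in (3), and we have proved the two limits in \eqref{eq:mode}. For the lower limit in \eqref{eq:mode}, choose $x'\ne x$ and $y'\ne y$, and apply \eqref{eq:cross} to the identity
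\[
 d_\eta(x_n,y_n)=T_\eta(x_n,y_n;x',y')+d_\eta(x_n,y')+d_\eta(x',y_n)-d_\eta(x',y').\qedhere
\]
\end{proof}

For example, let $\Delta_\eta\ge0$ be a continuous bump of height one supported in $(\eta,2\eta)^2\subseteq[0,1]^2$. It satisfies \eqref{eq:mode}, although $\sup T_\eta(\cdot,\cdot\,;1,1)=1$ shows that no choice of $a_\eta,b_\eta$ makes it converge uniformly. For the same reason $-\Delta_\eta$ violates (3). Bounded pointwise convergence of continuous costs is therefore not sufficient.

\subsection{Passing to path space}

Kato \cite{Kato} deduces the Brownian LDP for compact supports from uniform convergence of the potentials. The weaker information in Proposition~\ref{prop:pot} suffices for the same purpose. We use the notation of Section~\ref{sec:dyn}.

\begin{theorem}\label{thm:path}
Let $\X=\spt\mu$ and $\Y=\spt\nu$, and let the hypotheses of Corollary~\ref{cor:compact} hold. Let $S$ be a good rate function on $\Omega$ such that:
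\begin{itemize}
\item[(U$'$)] $\limsup_{\eta\downarrow0}\eta\log Q_\eta(F)\le-\inf_FS$ for every closed $F\subseteq\Omega$.
\item[(L$'$)] If $G$ is open, $\omega\in G$ and $r>S(\omega)$, then $\omega_0,\omega_1$ have open neighborhoods $U,V$ with
\[
 \liminf_n\eta_n\log Q_{\eta_n}\{\omega'\in G:\omega'_0\in A_n,\ \omega'_1\in B_n\}\ge-r
\]
whenever $\eta_n\to0$ and the Borel sets $A_n\subseteq U$, $B_n\subseteq V$ satisfy $\liminf_n\mu(A_n)\nu(B_n)>0$.
\end{itemize}
Then $\{P_\eta\}$ satisfies the LDP with good rate function $S(\omega)-\vp(\omega_0)-\psi(\omega_1)$.
\end{theorem}

\begin{proof}
Again it suffices to work along a subsequence as in Proposition~\ref{prop:pot}. Then $(\vp,\psi)$ is the Kantorovich pair, so it is bounded and continuous, and the rate function is good. By \eqref{eq:relaxed} and compactness, for each $\ve>0$ we have $\vp_n\le\vp+\ve$ and $\psi_n\le\psi+\ve$ a.e.\ for large $n$. Hence
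\[
 P_n(F)\le\int_Fe^{(\vp(\omega_0)+\psi(\omega_1)+2\ve)/\eta_n}\,Q_n(d\omega).
\]
Write $F$ as a finite union of closed sets on which $\vp(\omega_0)+\psi(\omega_1)$ oscillates by at most $\ve$. Then (U$'$) gives the upper bound.

For the lower bound, take $U,V$ from (L$'$), let $s<\vp(\omega_0)$ and $t<\psi(\omega_1)$, and define $A_n,B_n$ by \eqref{eq:AnBn}. By Proposition~\ref{prop:pot}(ii) and (iii), these sets are admissible in (L$'$). Thus $\liminf_n\eta_n\log P_n(G)\ge s+t-r$.
\end{proof}

\section{Path-space LDP for reflected diffusions}\label{sec:reflected}

\subsection{The reflected dynamics}

Let $D\subseteq\bR^d$ be a bounded, connected Lipschitz domain. For $x\in\partial D$, let $N_x$ be the set of unit vectors $n$ for which some ball $B(x-rn,r)$ is disjoint from $D$. We assume the uniform exterior ball condition of \cite{Sai}: each $N_x$ is non-empty and, for some $r_0>0$,
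\begin{equation}\label{eq:ball}
 \langle x-y,n\rangle\le\frac{|x-y|^2}{2r_0}\qquad(x\in\partial D,\ n\in N_x,\ y\in\cD).
\end{equation}
Bounded convex domains and bounded $C^{1,1}$ domains qualify. Let $f:[0,1]\times\cD\to\bR^d$ be bounded, Borel, and $L$-Lipschitz in space. The reference process solves
\begin{equation}\label{eq:sde}
 dX_t=f(t,X_t)\,dt+\sqrt\eta\,dW_t+d\ell_t,\qquad X_t\in\cD.
\end{equation}
Here $\ell$ is continuous and of bounded variation, $d|\ell|$ is carried by $\{t:X_t\in\partial D\}$, and $d\ell/d|\ell|\in N_{X_t}$. We use two published results.

\begin{itemize}
\item[(F1)] For each continuous path $w$ starting in $\cD$, the Skorokhod problem $\omega=w+\ell$, with $\ell$ as above, has a unique solution $\omega=\Upsilon(w)$. The map $\Upsilon$ is continuous for the uniform norm \cite[Theorem~4.1]{Sai}.
\item[(F2)] The process $\Upsilon(x+W)$ has the Neumann heat kernel $p$ as its transition density, and for $0<t\le1$ and $x,y\in\cD$,
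\[
 C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p(t,x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}.
\]
See \cite{BH91,GSC} for the bounds. The process with kernel $p$ solves the Skorokhod problem by \cite{BH90}, so (F1) identifies it.
\end{itemize}

Let $\Omega=C([0,1];\cD)$. For $x\in\cD$ and continuous $w$ with $w_0=0$, the equation
\[
 \omega=\Upsilon\Big(x+w+\int_0^{\cdot}f(t,\omega_t)\,dt\Big)
\]
has a solution. This follows from Schauder's theorem, applied to the drift integral in the compact convex set of $\|f\|_\infty$-Lipschitz paths starting at $0$. By \eqref{eq:ball}, two solutions satisfy
\[
 |\omega_t-\omega_t'|^2\le\int_0^t|\omega_u-\omega_u'|^2\big(2L\,du+r_0^{-1}d|\ell|_u+r_0^{-1}d|\ell'|_u\big),
\]
so they coincide by Gronwall's lemma. Uniqueness and the same compactness show that the solution $\Theta(x,w)$ is continuous in $(x,w)$. The law $R^x_\eta$ of $\Theta(x,\sqrt\eta W)$ is that of the strong Markov process \eqref{eq:sde} started at $x$. Define
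\begin{equation}\label{eq:S}
\begin{split}
 S(\omega)&=\inf\Big\{\frac12\int_0^1|\dot h_t|^2dt:\ \Theta(\omega_0,h)=\omega\Big\},\\
 c(x,y)&=\inf\{S(\omega):\ \omega_0=x,\ \omega_1=y\}.
\end{split}
\end{equation}
The sublevel sets of $S$ are continuous images of compact sets. So $S$ is a good rate function and $c$ is lower semicontinuous. Also, $c$ is finite, since any two points are joined by a Lipschitz path in $\cD$. For closed $E\subseteq\Omega$, the set of $w$ with $\Theta(x,w)\in E$ for some $x\in\cD$ is closed. Schilder's theorem \cite{DZ} therefore gives
\begin{equation}\label{eq:FW}
 \limsup_{\eta\downarrow0}\eta\log\sup_{x}R_\eta^x(E)\le-\inf_ES.
\end{equation}

\subsection{The large deviation principle}

The aim of this section is the following result.

\begin{theorem}\label{thm:reflected}
Let $\mu,\nu$ be probability measures on $\cD$, where $\nu=\rho\lambda$ and $\log\rho\in L^1(\nu)$. Let $P_\eta$ be the dynamic Schr\"odinger bridge from $\mu$ to $\nu$ with reference $R_\eta=\int R_\eta^x\,\mu(dx)$. The cost $c$ in \eqref{eq:S} is continuous. Under Assumption~\ref{ass:unique}, $\{P_\eta\}$ satisfies the LDP on $\Omega$ with good rate function
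\[
 \omega\mapsto\begin{cases}S(\omega)-\vp(\omega_0)-\psi(\omega_1),&(\omega_0,\omega_1)\in\spt\mu\times\spt\nu,\\ +\infty,&\text{otherwise.}\end{cases}
\]
Assumption~\ref{ass:unique} holds if $\spt\mu$ or $\spt\nu$ is the closure of a connected open set.
\end{theorem}

The proof needs only Gaussian bounds with non-sharp constants. We first extend (F2) to non-zero drift. Write $\bP_{s,z}$ for the law of \eqref{eq:sde} started from $z$ at time $s$. The constant $C$ depends only on $D$ and $f$ and may change from line to line.

\begin{lemma}\label{lem:gauss}
Let $\eta,u\in(0,1]$ and $z\in\cD$. Under $\bP_{1-u,z}$, the variable $X_1$ has a density $q$, and for a.e.\ $y\in\cD$,
\[
 C^{-1}\exp\Big\{-\frac{Cu}{\eta}-\frac{C|z-y|^2}{\eta u}\Big\}\le(\eta u)^{d/2}q(y)\le C\exp\Big\{\frac{Cu}{\eta}-\frac{|z-y|^2}{C\eta u}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $Y=\Upsilon(z+\sqrt\eta W)$, $M_t=\eta^{-1/2}\int_0^t\langle f(1-u+s,Y_s),dW_s\rangle$ and $Z=\exp(M_u-\frac12\langle M\rangle_u)$. Let $g_\theta$ be the density of the measure $B\mapsto\bE[Z^\theta;\,Y_u\in B]$. Then $g_0=p(\eta u,z,\cdot)$, and $g_1=q$ by Girsanov's theorem.

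Let $t_k=u(1-4^{-k})$ and $M^k=M_{t_k}-M_{t_{k-1}}$ for $k\ge1$. The quadratic variation of this increment is at most $3\cdot4^{-k}u\|f\|_\infty^2/\eta$. The Markov property at $t_k$ and (F2) give
\[
 \bE\big[e^{\theta2^kM^k};\,Y_u\in B\big]\le e^{3\theta^2u\|f\|_\infty^2/(2\eta)}\,C(\eta u4^{-k})^{-d/2}\lambda(B).
\]
Apply H\"older's inequality with exponents $2^k$, together with Fatou's lemma. Since $\sum_k2^{-k}=1$ and $\sum_kk2^{-k}=2$, we get
\[
 \bE\big[e^{\theta M_u};\,Y_u\in B\big]\le4^dC(\eta u)^{-d/2}e^{3\theta^2u\|f\|_\infty^2/(2\eta)}\lambda(B).
\]
Hence $g_2$ and $g_{-1}$ are at most $C(\eta u)^{-d/2}e^{Cu/\eta}$. The Cauchy--Schwarz inequality, conditionally on $Y_u$, gives $g_0^2/g_{-1}\le g_1\le\sqrt{g_0g_2}$. Now insert (F2) for $g_0$.
\end{proof}

We record a consequence. Given $\ve,N>0$, for all sufficiently small $\delta$,
\begin{equation}\label{eq:last}
 \bP_{1-\delta,z}\Big(\sup_{t\ge1-\delta}|X_t-X_1|\ge\ve,\ X_1\in B\Big)\le e^{-N/\eta}\lambda(B)
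\end{equation}
for all $\eta\le1$, $z\in\cD$ and Borel $B\subseteq\cD$. Indeed, both sides are additive in $B$, so we may assume that $B$ has diameter at most $\ve/2$. On the event in question, $\dist(X_t,B)\ge\ve/2$ for some $t<1$. The strong Markov property at the first such time and Lemma~\ref{lem:gauss} bound the probability by
\[
 \lambda(B)\sup_{u\le\delta}\frac{C}{(\eta u)^{d/2}}\exp\Big\{\frac{Cu}\eta-\frac{\ve^2}{4C\eta u}\Big\}
 \le C_\ve\,\lambda(B)\exp\Big\{\frac1\eta\Big(C\delta-\frac{\ve^2}{8C\delta}\Big)\Big\}.
\]

The next proposition makes the large deviation bounds for \eqref{eq:sde} pointwise in the terminal position. Treating a short final time interval separately is a classical device for bridges; compare Hsu \cite{Hsu}.

\begin{proposition}\label{prop:pinned}\leavevmode
\begin{enumerate}
\item[(a)] Let $F\subseteq\Omega$ be closed and $r<\inf_FS$. For small $\eta$,
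\[
 R^x_\eta(F\cap\{X_1\in B\})\le e^{-r/\eta}\lambda(B)\quad\text{for all $x\in\cD$ and Borel $B\subseteq\cD$}.
\]
\item[(b)] Let $G\subseteq\Omega$ be open, $\omega\in G$ and $r>S(\omega)$. There are open neighborhoods $U,V$ of $\omega_0,\omega_1$ in $\cD$ such that, for small $\eta$,
\[
 R^x_\eta(G\cap\{X_1\in B\})\ge e^{-r/\eta}\lambda(B)\quad\text{for all $x\in U$ and Borel $B\subseteq V$}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $r<a<\inf_FS$, and then $\ve>0$ such that the compact set $\{S\le a\}$ has distance greater than $3\ve$ from $F$. Let $\omega^\delta$ be the path $\omega$ stopped at time $1-\delta$, and let $E=\{\omega:\dist(\omega^\delta,F)\le2\ve\}$. This set is closed and depends only on the path up to time $1-\delta$. By equicontinuity of $\{S\le a\}$, we have $S>a$ on $E$ when $\delta$ is small. A path in $F$ with $\sup_{t\ge1-\delta}|\omega_t-\omega_1|<\ve$ lies in $E$. The Markov property, Lemma~\ref{lem:gauss} and \eqref{eq:last} thus give
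\[
 R_\eta^x(F\cap\{X_1\in B\})\le\Big(R_\eta^x(E)\,C(\eta\delta)^{-d/2}e^{C\delta/\eta}+e^{-N/\eta}\Big)\lambda(B).
\]
Take $N>\max(a,0)$ and then $\delta$ so small that also $C\delta<a-r$, and apply \eqref{eq:FW}.

(b) Write $\omega=\Theta(\omega_0,h)$ with $\frac12\int|\dot h|^2<a<r$. Let $v=h+\int_0^\cdot f(t,\omega_t)\,dt$, so that $\omega=\omega_0+v+\ell$, and put $\sigma=\sup_{t\ge1-\delta}|\omega_t-\omega_{1-\delta}|$. The chain rule for $|\omega_t-\omega_{1-\delta}|^2$ and \eqref{eq:ball} give
\[
 \sigma^2\le2\sigma\int_{1-\delta}^1|\dot v_t|\,dt+\frac{\sigma^2}{r_0}\big(|\ell|_1-|\ell|_{1-\delta}\big).
\]
For small $\delta$ the last term is at most $\sigma^2/2$. Since $\dot v\in L^2$, it follows that $\sigma=o(\sqrt\delta)$. With the constant of Lemma~\ref{lem:gauss}, we therefore have
\[
 \kappa:=C\big(\delta+(2\delta+\sigma)^2/\delta\big)\to0\qquad\text{as }\delta\to0.
\]

Let $G$ contain the ball of radius $2\ve$ around $\omega$. Fix $\delta$ so small that $\delta+2\sigma<\ve$, that $\kappa<\min(1,r-a)$, and that \eqref{eq:last} holds with $N=1$. Put
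\[
 E=\Big\{\omega':\sup_{t\le1-\delta}|\omega'_t-\omega_t|<\delta\Big\},\qquad V=\cD\cap B(\omega_1,\delta).
\]
By continuity, $\Theta(U\times O)\subseteq E$ for some open neighborhoods $U$ of $\omega_0$ and $O$ of $h$. Schilder's theorem then gives $\inf_{x\in U}R_\eta^x(E)\ge e^{-a/\eta}$ for small $\eta$. A path $\omega'\in E$ with $\omega'_1\in V$ and $\sup_{t\ge1-\delta}|\omega'_t-\omega'_1|<\ve$ belongs to $G$. Moreover, $|\omega'_{1-\delta}-y|\le2\delta+\sigma$ for $\omega'\in E$ and $y\in V$. The Markov property, Lemma~\ref{lem:gauss} and \eqref{eq:last} now yield, for small $\eta$,
\[
 R_\eta^x(G\cap\{X_1\in B\})\ge e^{-a/\eta}\big(C^{-1}e^{-\kappa/\eta}-e^{-1/\eta}\big)\lambda(B)\ge e^{-r/\eta}\lambda(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflected}]
\emph{Continuity of $c$.} Let $r>c(x,y)$. Apply Proposition~\ref{prop:pinned}(b), with $G=\Omega$, to a path from $x$ to $y$ with $S<r$. Let $(x',y')\in U\times V$, and let $B\subseteq V$ be a small closed ball of $\cD$ around $y'$. Then $\lambda(B)>0$, and comparison with \eqref{eq:FW} for $E=\{\omega_0=x',\,\omega_1\in B\}$ gives $\inf_Bc(x',\cdot)\le r$. Lower semicontinuity yields $c(x',y')\le r$. So $c$ is also upper semicontinuous.

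\emph{The LDP.} Take $\rho=0$ outside $\spt\nu$ and set $Q_\eta=\rho(\omega_1)R_\eta$. This measure is carried by the closed set of paths with endpoints in $\spt\mu\times\spt\nu$, on which we apply Theorem~\ref{thm:path}. For path measures with marginals $\mu,\nu$, the entropies relative to $R_\eta$ and $Q_\eta$ differ by the constant $\int\log\rho\,d\nu$. By Lemma~\ref{lem:gauss}, the endpoint measure $K_\eta$ of $Q_\eta$ lies between two positive multiples of $m$. Hence $P_\eta$ exists and has the form \eqref{eq:dynamic}.

Integrating Proposition~\ref{prop:pinned} against $\mu$ and $\rho$ gives (U$'$) and (L$'$). Applying (U$'$) to the paths with endpoints in a small closed ball gives (U). Proposition~\ref{prop:pinned}(b) with $G=\Omega$, continuity of $c$ and a finite covering give $K_\eta\ge e^{-(c+\ve_\eta)/\eta}m$ with constants $\ve_\eta\to0$. So (L) holds with $\alpha=\beta=0$, and Theorem~\ref{thm:path} applies.

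\emph{Uniqueness of the pair.} Suppose that $\spt\mu=\overline O$ with $O$ open and connected; then $O\subseteq D$. Let $\omega=\Theta(x,h)$ realize $c(x,y)=\frac12\int|\dot h|^2$, where $x$ ranges over a compact subset of $D$. These paths lie in $\{S\le\max c\}$ and are therefore equicontinuous. So there are $\tau_0,b>0$ such that they all stay at distance at least $2b$ from $\partial D$ on $[0,\tau_0]$.

For $\tau\le\tau_0$ and $|z|\le b$, the path $\omega_t+(1-t/\tau)^+z$ joins $x+z$ to $y$. It is produced by a control whose derivative is within $L|z|$ of $\dot h_t-z/\tau$ on $[0,\tau]$ and equals $\dot h_t$ afterwards. Expanding the square,
\begin{equation}\label{eq:perturb}
 c(x+z,y)-c(x,y)\le-\frac{\langle h_\tau,z\rangle}\tau+\frac{|z|^2}{2\tau}+C\big(|z|\sqrt\tau+|z|^2\big).
\end{equation}
With $\tau=\tau_0$, this shows that $c(\cdot,y)$ is locally Lipschitz in $D$, uniformly in $y$. If $(\vp_1,\psi_1)$ and $(\vp_2,\psi_2)$ are Kantorovich pairs, then $\vp_1,\vp_2$ are therefore locally Lipschitz in $O$. Let both be differentiable at $x\in O$, and choose $y$ with $(x,y)\in\Gamma$. Then $\vp_i(x+z)-\vp_i(x)\le c(x+z,y)-c(x,y)$ for small $z$. Use \eqref{eq:perturb} with $z=\tau v$ for $i=1$ and with $z=-\tau v$ for $i=2$. Adding, dividing by $\tau$ and letting $\tau\to0$, we get
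\[
 \langle\nabla\vp_1(x)-\nabla\vp_2(x),v\rangle\le|v|^2\qquad\text{for all }v\in\bR^d.
\]
So the gradients agree. By Rademacher's theorem and connectedness, $\vp_1-\vp_2$ is constant on $O$, and by continuity on $\overline O$. Then $\psi_2-\psi_1$ equals the same constant. If the condition holds for $\spt\nu$ instead, perturb the path on $[1-\tau,1]$.
\end{proof}

\section{Discussion and future work}

Theorem~\ref{thm:iff} settles how far uniform convergence can be relaxed if the hypothesis is to concern $c_\eta-c$ alone. For given marginals, Theorem~\ref{thm:main} goes considerably further, and its threshold is optimal. We do not claim that Assumption~\ref{ass:main} is necessary for each individual pair of marginals. Assumption~\ref{ass:unique} was used only to identify the rate function: without it, the proof gives both bounds along subsequences, with $c-\vp\oplus\psi$ from Proposition~\ref{prop:pot} in place of $I$. The restriction to compact sets in Theorem~\ref{thm:main}(a) cannot be dropped, even for a fixed cost, by a counterexample of Gw\'o\'zd\'z \cite{Gwo}.

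Two natural extensions are not covered. The first is to limit costs that are discontinuous or take the value $+\infty$, as happens for dynamics of bounded speed. The second is to oblique reflection and state-dependent noise. There Theorem~\ref{thm:path} reduces the path-space LDP to an analogue of Proposition~\ref{prop:pinned}.

\end{document}
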